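# A Sharp Threshold for Constant-Cost Unbiased Gradients in Belief Propagation Learning of Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the variational likelihood of a Markov random field is defined by converged beliefs on the whole network. We determine when it can be sampled without bias, with bounded variance, at constant expected cost. We consider pairwise models, accessed by local probes, with a fixed number of labels and potentials bounded relative to their counting numbers. The answer depends on the coupling strength $J$ and a load $\omega$ computed from the counting numbers. For $\omega\le3$, which covers nonnegative counting numbers, the threshold is $\cosh J=2/\sqrt\omega$.

Below the threshold, such a sampler exists on every graph, and $\ell_2$-regularized learning reaches error $\varepsilon$ with $O(1/\varepsilon)$ expected probes. For binary models with $\omega\le2$, this holds for every $J$. Above the threshold, with sufficiently many labels, estimating one belief or learning a parameter attached to one vertex takes $n^{\Omega(1)}$ probes, even on bounded-degree $n$-vertex trees with a strongly convex free energy. Finally, with eight labels and a likelihood averaged over the vertices, learning can require $\varepsilon^{-(\sinh J)/40}$ probes.

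## 1 Introduction

Markov random fields (MRFs) are commonly trained by replacing the log partition function with a variational approximation. The resulting gradient is a vector of beliefs, computed by belief propagation (BP). Each belief depends on every potential in the network, so one gradient step appears to require global computation.

Lu, Liu, and Huang (2019) sought a learner whose iterations do not scale with the network and which still finds the solution of full inference. Their *block belief propagation learning* (BBPL) refreshes one block of beliefs per iteration and reuses stale values elsewhere. Its analysis assumes a contraction property. It also stores all messages and must visit every block, so its total cost grows with the network.

In this paper, we ask whether a learner can sample the *converged* gradient directly, reading a constant amount of the network and storing no messages. If so, training reduces to ordinary stochastic gradient descent. We show that this question has a phase transition, which can lie inside the region where inference is strongly convex.

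### Related Work

On the learning side, inner-dual methods interleave message and parameter updates (Meshi et al. 2010; Hazan, Schwing, and Urtasun 2016). Like BBPL, they sweep the network. Wainwright (2006) and London, Huang, and Getoor (2015) derive stability of beliefs from strong convexity. Our lower bounds show that strong convexity does not imply local computability.

On the inference side, Mooij and Kappen (2007) and Roosta, Wainwright, and Sastry (2008) give convergence conditions for BP and reweighted BP. We use the coupling strength of the former paper. Koehler (2019) bounds the number of full sweeps for ferromagnets. Anand and Jerrum (2022) sample true Gibbs marginals locally under spatial mixing and growth conditions. We eliminate edge beliefs as Welling and Teh (2001) do, and express the Hessian through correlation matrices as Watanabe and Fukumizu (2011) do.

The closest algorithms are local linear solvers based on the von Neumann–Ulam walk (Forsythe and Leibler 1950; Andoni, Krauthgamer, and Pogrow 2019; Feng, Li, and Peng 2025). Andoni et al. also separate diagonally dominant systems from general positive definite ones. Rebeschini and Tatikonda (2019) study locality in convex network optimization. In our problem, the linearized system has matrix coefficients that depend on the unknown solution. We handle this using the Poisson estimator (Beskos et al. 2006) and a branching recursion in the spirit of Henry-Labordère, Tan, and Touzi (2014). Syed and Wang (2023) and Beretti et al. (2026) give related estimators for nested expectations and partial differential equations.

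Our last lower bound uses the Fourier checking problem of Aaronson (2010). Encoding this problem in a tridiagonal system follows Montanaro and Shao (2024). At zero temperature, Průša and Werner (2015) showed that the local polytope with three labels encodes arbitrary linear programs.

### Contributions

For the bounded pairwise models of Section 2, Theorem 1 gives an unbiased, constant-cost estimator of converged beliefs below an explicit threshold, with no restriction on degrees. Corollary 1 converts it into a learner with the standard stochastic gradient rates. Theorem 2 shows that the threshold is sharp, both for binary models and when any constant number of labels is allowed. Theorem 3 shows that, for vertex-averaged likelihoods with eight labels, no single power of $1/\varepsilon$ suffices for all coupling strengths. None of these results uses the contraction assumption of BBPL.

## 2 Background

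This section fixes the model class and the way algorithms access it. Throughout, $|\cdot|$ is the Euclidean norm, $H$ is entropy, and $I(\pi)$ is the mutual information of a joint distribution $\pi$.

### Convex Belief Propagation for MRFs

Let $G=(V,E)$ have $n$ vertices, none isolated, each with $q$ labels. The local polytope $\mathbb L(G)$ consists of vertex distributions $\tau_u$ and edge distributions $\tau_{uv}$ with matching marginals. Given potentials $\theta$ and counting numbers $\rho$, define

$$B(\theta)=\max_{\tau\in\mathbb L(G)}\Big\{\langle\theta,\tau\rangle+\sum_u\rho_uH(\tau_u)+\sum_{uv}\rho_{uv}H(\tau_{uv})\Big\}.\tag{1}$$

The maximizer $\tau^*$ is the vector of converged beliefs.

Let $W_u=\sum_v\rho_{uv}$ and $\sigma_u=\rho_u+W_u$. We assume $\rho_{uv}>0$ and $\sigma_u>0$, and call $\omega_u=W_u/\sigma_u$ the *load* of $u$. If $\rho_u\ge0$, the load is at most 1. For tree-reweighted BP it is the expected degree of $u$ in the random spanning tree. For ordinary BP it is the degree of $u$.

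Write $h_u=\theta_u/\sigma_u$ and $K_{uv}=\theta_{uv}/\rho_{uv}$. The *coupling strength* of a matrix $K$ is

$$J(K)=\tfrac14\max_{x,x',y,y'}\{K(x,y)+K(x',y')-K(x,y')-K(x',y)\}.$$

The class $\mathcal M(q,b,\omega,J)$ contains the models, on any graph, in which all entries of $h_u$ and $K_{uv}$ lie in $[-b,b]$, all loads are at most $\omega$, and all $J(K_{uv})\le J$.

### Learning Parameters of MRFs

Let $\alpha$ range over vertices and edges. A parameter $w$, in a closed convex subset $\mathcal W$ of the unit ball, gives potentials

$$\theta_\alpha(w)(x)=\theta^0_\alpha(x)+\langle w,M_\alpha(x)\rangle .$$

Let $\nu_\alpha\ge\max_x|M_\alpha(x)|$ be given bounds on the features, and let $Z=\sum_\alpha\nu_\alpha$. For empirical marginals $\bar\tau$ and $0\le\beta\le1$, learning minimizes the convex function

$$L(w)=\frac{B(\theta(w))-\langle\theta(w),\bar\tau\rangle}{Z}+\frac\beta2|w|^2.\tag{2}$$

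Several training examples are represented by a disjoint union.

A *probe* does one of three things:

- It reads the data of one vertex (including $W_u$) or one edge.
- It draws a neighbor $v$ of a given $u$ with probability $\rho_{uv}/W_u$.
- It draws $\alpha$ with probability $\nu_\alpha/Z$.

*Cost* counts probes and operations on real vectors of constant dimension. An operation may evaluate a function or sample a distribution that depends only on $(q,b,\omega,J)$. Our lower bounds count probes alone.

## 3 Unbiased Local Learning

We now describe the estimator. It works below the thresholds

$$J_*(\omega)=\begin{cases}\operatorname{arcosh}(2/\sqrt\omega),&\omega\le3,\\ \operatorname{artanh}\frac1{\omega-1},&\omega\ge3,\end{cases}\qquad J_2(\omega)=\begin{cases}\infty,&\omega\le2,\\ \operatorname{artanh}\frac1{\omega-1},&\omega>2.\end{cases}$$

Call $(q,\omega,J)$ *subcritical* if $J<J_*(\omega)$, or if $q=2$ and $J<J_2(\omega)$. For ordinary BP with maximum degree $\omega\ge3$, this is the classical tree uniqueness condition. To our knowledge, the branch $\cosh J=2/\sqrt\omega$ is new.

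Put $r=\tanh J$ and

$$g(r)=\max_{0\le\gamma\le1}\frac{\gamma r-\gamma^2r^2}{1-r^2}=\begin{cases}r/(1+r),&r\le1/2,\\ 1/(4(1-r^2)),&r\ge1/2.\end{cases}\tag{3}$$

Let $\delta=1-\omega g(r)$ if $q\ge3$, and $\delta=1-\omega r/(1+r)$ if $q=2$. Subcriticality is equivalent to $\delta>0$.

### Algorithm Description

Let $e(x)\in\mathbb R^{q-1}$ list the indicators of the first $q-1$ labels. We represent $\tau_u$ by $\mu_u=\mathbb E_{\tau_u}e$, a point of the open simplex $\mathcal D$, and write $S(\mu)=(\operatorname{diag}\mu-\mu\mu^\top)^{1/2}$. Define

$$\Psi(K;\mu,\mu')=\min_\pi\{I(\pi)-\langle K,\pi\rangle\},$$

where $\pi$ ranges over couplings of $\mu$ and $\mu'$. Eliminating edge beliefs turns (1) into the minimization of

$$\Phi(\mu)=-\sum_u\sigma_u\big(H(\tau_u)+\langle h_u,\tau_u\rangle\big)+\sum_{uv}\rho_{uv}\Psi(K_{uv};\mu_u,\mu_v).$$

For $(X,Y)$ drawn from the optimal coupling, let

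$$R=S(\mu)^{-1}\operatorname{Cov}(e(X),e(Y))\,S(\mu')^{-1},$$

$$P=(I-RR^\top)^{-1}-I,\qquad Q=(I-RR^\top)^{-1}R.$$

Let $\mu(t)$ minimize $\Phi$ for the potentials $t\theta$, where $0\le t\le1$. Then $\mu(0)$ is uniform and $\mu(1)$ is our target. Appendix A shows that the scaled velocities $y_u=S(\mu_u)^{-1}\dot\mu_u$ satisfy

$$\mathbb E_v\big[A_{uv}y_u-\Gamma_{uv}y_v-c_{uv}\big]=0,\tag{4}$$

where $v$ is a random neighbor of $u$ and

$$A_{uv}=I+\omega_uP_{uv},\qquad\Gamma_{uv}=\omega_uQ_{uv},\qquad c_{uv}=S(\mu_u)\big[\tilde h_u-\omega_u\partial_t\partial_\mu\Psi(tK_{uv};\mu_u,\mu_v)\big].$$

Here $\tilde h_u(x)=h_u(x)-h_u(q)$, and $\partial_t$ acts only on the first argument of $\Psi$.

Algorithm 1 solves (4) at one vertex by a random walk that carries a vector. The coefficients depend on unknown beliefs. It estimates them using Lift (Lemma 3), which turns unbiased samples of a vector into an unbiased sample of a smooth function of that vector. Algorithm 2 integrates the velocity, and the two algorithms call each other. Every call uses fresh randomness. The constants $\eta,\lambda,p,\Delta$ are set in Appendix A.

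**Algorithm 1: Slope$(u_0,t)$**

1. For each $i\le q-1$, set $u=u_0$, $\hat y_i=0$, and $x$ equal to the $i$th unit vector. Repeat:
   - Draw a neighbor $v$ of $u$.
   - Apply Lift to calls of Belief$(u,t)$ and Belief$(v,t)$, obtaining estimates $(\hat A,\hat\Gamma,\hat c)$ of $(A_{uv},\Gamma_{uv},c_{uv})$ with root mean square error at most $\delta/8$.
   - Add $\eta\langle x,\hat c\rangle$ to $\hat y_i$.
   - Set $x'=x-\eta\hat A^\top x$, $x''=\eta\hat\Gamma^\top x$, and $s=|x'|+|x''|$.
   - Stop if $s=0$. Otherwise, stop with probability $1-\lambda$.
   - With probability $|x'|/s$, set $x=sx'/(\lambda|x'|)$. Otherwise, set $u=v$ and $x=sx''/(\lambda|x''|)$.
2. Apply Lift to new calls of Belief$(u_0,t)$, obtaining an estimate $\hat S$ of $S(\mu_{u_0}(t))$ with error at most 1. Return $\hat S\hat y$.

**Algorithm 2: Belief$(u,t)$**

1. If $t=0$, return the uniform belief.
2. Let $t_0$ be the largest multiple of $\Delta$ strictly below $t$.
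3. Let $X$ be the average of two calls of Belief$(u,t_0)$.
4. With probability $p$, draw $t'$ uniformly from $(t_0,t]$ and add $\frac{t-t_0}{p}\,$Slope$(u,t')$ to $X$.
5. Return $X$.

### Convergence Analysis

**Theorem 1.** *Let $(q,\omega,J)$ be subcritical and let $b>0$. There is a constant $C=C(q,b,\omega,J)$ with the following property. For every model in $\mathcal M(q,b,\omega,J)$, the maximizer $\tau^*$ is unique, and for any vertex or edge $\alpha$ we can generate, at expected cost at most $C$, a real vector $\hat\tau_\alpha$ with*

$$\mathbb E\hat\tau_\alpha=\tau^*_\alpha,\qquad\mathbb E|\hat\tau_\alpha-\tau_\alpha^*|^2\le1 .$$

*Proof sketch.* First, we show that Lift needs only second moments, so it can be nested. Second, we show that the vector carried by the walk shrinks in mean square when $\delta>0$. Third, we choose $p$ so that the recursion dies out, and then $\Delta$ so that the variance stays at most 1. Appendix A has the full argument. $\square$

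### Generalization to Templated or Conditional Models

Theorem 1 samples any block of the gradient of $B$. For shared parameters, draw $\alpha$ with probability $\nu_\alpha/Z$, generate $\hat\tau_\alpha$ at $\theta(w)$, and set

$$\hat g=\frac1{\nu_\alpha}\sum_xM_\alpha(x)\big(\hat\tau_\alpha(x)-\bar\tau_\alpha(x)\big)+\beta w.$$

**Corollary 1.** *Suppose that $\theta(w)$ lies in one subcritical class $\mathcal M(q,b,\omega,J)$ for all $w\in\mathcal W$. With $O(T)$ expected probes and $O(T\dim w)$ expected operations, projected stochastic gradient descent returns $\bar w$ with*

$$\mathbb EL(\bar w)-\min_{\mathcal W}L\le\min\Big\{\frac{2(q+3)}{\sqrt T},\ \frac{2(q+3)^2}{\beta(T+1)}\Big\}.$$

*The implied constants depend only on $(q,b,\omega,J)$.*

*Proof.* Uniqueness of $\tau^*$ gives $\nabla B=\tau^*$, so $\mathbb E\hat g=\nabla L(w)$. Also

$$|\hat g|\le\|\hat\tau_\alpha-\bar\tau_\alpha\|_1+1\le q|\hat\tau_\alpha-\tau^*_\alpha|+3,$$

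so $\mathbb E|\hat g|^2\le(q+3)^2$. With second moment at most $g_0^2$ and diameter at most 2, averaged projected stochastic gradient descent has error at most $2g_0/\sqrt T$. For a $\beta$-strongly convex objective, suitable steps and averaging give $2g_0^2/(\beta(T+1))$ (Bubeck 2015, Section 6.1). $\square$

For fixed $\beta>0$, the total is $O(1/\varepsilon)$ probes. This order is needed even for independent spins, where learning includes deciding the sign of a bias of order $\sqrt\varepsilon$ in the observed labels.

## 4 Lower Bounds

We consider randomized algorithms that have a fixed probe budget and succeed with probability at least $2/3$. They may know the graph, the counting numbers, and the edge potentials in advance. *Learning to accuracy $\varepsilon$* means returning $w$ with $L(w)\le\min L+\varepsilon$. Both results use $\mathcal W=[-1,1]$ and hold for every $\beta\in[0,1]$.

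### Sharpness of the Threshold

**Theorem 2.** *Fix $\omega>0$ and assume one of the following:*

- *(a) $J>J_*(\omega)$, and $q$ is a suitable constant depending on $\omega$ and $J$.*
- *(b) $J>J_2(\omega)$ and $q=2$.*
- *(c) $q=3$, and $J$ exceeds a finite constant depending on $\omega$.*

*Then there are $b,c>0$ such that, for infinitely many $n$, each of these tasks requires at least $n^c/3$ probes on models in $\mathcal M(q,b,\omega,J)$: estimating one vertex belief within $c$, and learning to accuracy $c$ when $\nu$ is supported on one vertex. This holds on bounded-degree trees for which $\Phi$ is $\frac12$-strongly convex.*

*Proof sketch.* The maximizer in (3) tells us how to tilt the edges at a vertex so that it amplifies the signals of its children. A sparse hidden set of leaves then controls the root. Appendix B has the full argument. $\square$

In particular, no estimator as in Theorem 1 exists in these cases. Averaging a constant number of copies and applying the Chebyshev and Markov inequalities would contradict Theorem 2.

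### Likelihoods Averaged over the Network

One hard vertex has little effect on a likelihood averaged over all vertices. At large coupling strengths, however, this averaged problem is also hard.

**Theorem 3.** *Fix $J>0$. Consider learning in $\mathcal M(8,\max\{J,1\},1,J)$ on graphs of maximum degree 8, with positive counting numbers, $\nu_u=1$ at every vertex, and $\nu_{uv}=0$. For a sequence $\varepsilon\to0$, learning to accuracy $\varepsilon$ requires at least $\varepsilon^{-(\sinh J)/40}$ probes in the worst case.*

*Proof sketch.* We build a layered network whose response to weak fields is a Hadamard transform, with little loss per layer. The sign of the optimal parameter then solves Fourier checking. Appendix C has the full argument. $\square$

## 5 Conclusion

Below an explicit threshold, the solution of full BP learning can be approximated at ordinary stochastic gradient rates, regardless of the size and degrees of the network. Binary models with nonnegative counting numbers are always below their threshold. With three or more labels, strong convexity no longer suffices.

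Three questions remain. We have not located the exact threshold for a fixed $q\ge3$. For vertex-averaged likelihoods, there is a gap between the coupling strengths covered by Corollary 1 and those at which Theorem 3 excludes its rates. Finally, our bound on $C$ is exponential in $1/\Delta$ and very large, so we make no claim about practical speed.

## A Proof of Theorem 1

We begin with one lemma about a single edge and one about the whole network.

**Lemma 1.** *The function $\Psi$ and its unique optimal coupling are smooth in $(K,\mu,\mu')$ for $\mu,\mu'\in\mathcal D$. Suppose that $J(K)\le J$, and let $r=\tanh J$. Then:*

1. *$\|\partial_\mu\Psi\|_\infty\le2\max_{x,y}|K(x,y)|$.*
2. *$\|R\|\le r$.*
3. *In the coordinates $d\mu=S(\mu)y$ and $d\mu'=S(\mu')y'$, the Hessian of $\Psi$ is*
$$\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}^{-1}-I,$$
*whose first block row is $(P,-Q)$.*
4. *For every unit vector $x$, $|Q^\top x|-\langle x,Px\rangle\le g(r)$. If $q=2$, the bound improves to $r/(1+r)$.*

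*Proof.* Consider the minimal exponential family

$$\pi(x,y)\propto\exp\{K(x,y)+\langle a,e(x)\rangle+\langle a',e(y)\rangle\}.$$

Its mean map is a diffeomorphism onto $\mathcal D\times\mathcal D$. The member with means $(\mu,\mu')$ is the unique optimal coupling, and the conjugate of the log partition function is $\Psi-H(\mu)-H(\mu')$ (Wainwright and Jordan 2008, Chapter 3). Smoothness in $K$ follows from the implicit function theorem.

The conjugate has gradient $(a,a')$, and its Hessian is the inverse covariance of $(e(X),e(Y))$. Since $-\nabla^2H(\mu)=S(\mu)^{-2}$, this gives part 3. It also gives

$$(\partial_\mu\Psi)_x=-\log\frac{\sum_y\exp\{K(x,y)+\langle a',e(y)\rangle\}}{\sum_y\exp\{K(q,y)+\langle a',e(y)\rangle\}},$$

which proves part 1.

Part 2 is a form of the contraction bound of Birkhoff (1957). The likelihood ratio of $\pi(\cdot\mid x)$ to $\pi(\cdot\mid x')$ varies by a factor of at most $e^{4J}$. The odds of any event under these laws therefore differ by at most that factor, so its probabilities differ by at most $\tanh J$. Hence conditional expectation, in either direction, multiplies the oscillation $\max f-\min f$ by at most $r$. The matrix $RR^\top$ represents the composition of the two conditional expectations on centered functions, so its eigenvalues are at most $r^2$.

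For part 4, the singular value decomposition of $R$ gives

$$P\succeq(1-r^2)QQ^\top,\qquad\|Q\|\le\frac r{1-r^2}.$$

Write $|Q^\top x|=\gamma r/(1-r^2)$ with $\gamma\in[0,1]$. Then $\langle x,Px\rangle\ge\gamma^2r^2/(1-r^2)$, and (3) gives the claim. For $q=2$, the left side equals $|R|/(1+|R|)$. $\square$

**Lemma 2.** *For every model in $\mathcal M(q,b,\omega,J)$ with $\omega r/(1+r)<1$,*

$$\nabla^2\Phi\succeq\Big(1-\frac{\omega r}{1+r}\Big)\operatorname{diag}(\sigma_uI).$$

*For any model in $\mathcal M(q,b,\omega,J)$ with $\Phi$ strongly convex, (1) has a unique maximizer, and $|\log(\tau^*_u(x)/\tau^*_u(q))|\le2b(1+\omega)$.*

*Proof.* The matrix in Lemma 1(3) is at least $-\frac r{1+r}I$. Summing over edges and using $S(\mu)\preceq I$ proves the first claim.

Let $z_u(x)=\log(\tau_u(x)/\tau_u(q))$. The equation $\nabla\Phi=0$ reads

$$z_u=\tilde h_u-\omega_u\,\mathbb E_v\,\partial_\mu\Psi(K_{uv};\mu_u,\mu_v).\tag{5}$$

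By Lemma 1(1), the right side has entries of size at most $2b(1+\omega)$. Brouwer's theorem gives a solution $\mu^*$ in that box. Strong convexity gives $\Phi(\mu)\ge\Phi(\mu^*)+c|\mu-\mu^*|^2$ for some $c>0$. The objective in (1) is continuous, and positive beliefs are dense in $\mathbb L(G)$. Thus every maximizer, including any on the boundary, has vertex beliefs $\mu^*$. These determine the edge beliefs by Lemma 1. $\square$

Assume subcriticality from now on. Since $g(r)\ge r/(1+r)$, Lemma 2 applies to every $t\theta$ with $0\le t\le1$. The path $\mu(t)$ is smooth by the implicit function theorem. Differentiating (5) along it, multiplying by $S(\mu_u)$, and using Lemma 1(3) gives (4).

The coefficients in (4) are the values of one fixed smooth function at $(t,\omega_u,h_u,K_{uv},\mu_u(t),\mu_v(t))$. By Lemma 2, this point lies in a compact subset of the function's domain that depends only on $(q,b,\omega)$.

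### Step 1: Removing the Bias of a Smooth Function

**Lemma 3 (Lift).** *Let $F$ be smooth near a compact set $\mathcal K$, and let $\epsilon>0$. Suppose we can draw independent copies of a vector $Y$ with mean $z\in\mathcal K$ and $\mathbb E|Y-z|^2\le2$. Then we can generate $\hat F$ with $\mathbb E\hat F=F(z)$ and $\mathbb E|\hat F-F(z)|^2\le\epsilon^2$. The expected numbers of copies and operations are bounded in terms of $F,\mathcal K,\epsilon$.*

*Proof.* It suffices to treat each coordinate of $F$. After multiplying by a smooth cutoff, we have $F(z)=\int f(\xi)e^{i\langle\xi,z\rangle}d\xi$ on $\mathcal K$, where $f$ decays faster than every polynomial. Let $s_0=2+\max_{z\in\mathcal K}|z|^2$, so that $\mathbb E|Y|^2\le s_0$.

Draw $\xi$ with density $|f|/\|f\|_1$. Set $a=1+s_0|\xi|^2$, draw $N\sim\operatorname{Poisson}(a)$, and form

$$\Pi=\prod_{j=1}^N\Big(1+\frac{i\langle\xi,Y_j\rangle}a\Big).$$

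The Poisson generating function gives

$$\mathbb E[\Pi\mid\xi]=e^{i\langle\xi,z\rangle},\qquad\mathbb E[|\Pi|^2\mid\xi]=\exp\big(\mathbb E_Y\langle\xi,Y\rangle^2/a\big)\le e.$$

Hence $\|f\|_1\operatorname{Re}(\Pi f(\xi)/|f(\xi)|)$ has mean $F(z)$ and second moment at most $e\|f\|_1^2$. It uses $\mathbb Ea<\infty$ copies in expectation. Averaging a constant number of repetitions gives the required error. $\square$

### Step 2: Bounding the Random Walk

Call a procedure *valid at time $t$* if, on any input $u$ and using fresh randomness, it returns $X$ with $\mathbb EX=\mu_u(t)$ and $\mathbb E|X-\mu_u(t)|^2\le1$. Set

$$\Lambda=1+\frac\omega{1-r^2},\qquad\eta=\frac\delta{2\Lambda^2},\qquad\lambda=1-\frac{\eta\delta}2.$$

**Lemma 4.** *There are constants $C_1,C_2\ge1$, depending only on $(q,b,\omega,J)$, with the following property. If its calls to Belief are answered by a valid procedure, Slope$(u,t)$ has mean $\dot\mu_u(t)$ and second moment at most $C_2$. Its expected number of calls, and its expected cost outside those calls, are at most $C_1$.*

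*Proof.* Lemma 3 supplies the estimates used by Algorithm 1. Fix an edge and a unit vector $x$. We have $\|A\|\le\Lambda$, and Lemma 1(4) gives $\langle x,Ax\rangle-|\Gamma^\top x|\ge\delta$. Using $\sqrt{1+a}\le1+a/2$,

$$|x-\eta Ax|+\eta|\Gamma^\top x|\le1-\eta\delta+\frac{\eta^2\Lambda^2}2=1-\frac{3\eta\delta}4.$$

The errors in $\hat A$ and $\hat\Gamma$ add at most $2\eta\cdot\delta/8$ in $L^2$. Therefore, given any current state $(u,x)$, the algorithm has $\mathbb Es^2\le\lambda^2|x|^2$.

Let $(u_j,x_j)$ be the state after $j$ steps, with $x_j=0$ once the walk stops. The next vector has norm $s/\lambda$ with probability $\lambda$ and is otherwise zero. Thus

$$\mathbb E|x_j|^2\le\lambda^j.\tag{6}$$

The transition rule and the unbiasedness of Lift give

$$\begin{aligned}&\mathbb E\big[\eta\langle x_j,\hat c\rangle+\langle x_{j+1},y_{u_{j+1}}\rangle\mid u_j=u,\ x_j\big]\\&\qquad=\big\langle x_j,\ y_u-\eta\,\mathbb E_v[A_{uv}y_u-\Gamma_{uv}y_v-c_{uv}]\big\rangle=\langle x_j,y_u\rangle,\end{aligned}$$

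where the last step is (4).

The conditional second moment of $\hat c$ is uniformly bounded. By (6), the increments of $\hat y_i$ have geometrically decreasing $L^2$ norms, so $\hat y_i$ has a uniformly bounded second moment. Since the network is finite, (6) also gives $\mathbb E\langle x_j,y_{u_j}\rangle\to0$. Telescoping yields $\mathbb E\hat y=y_{u_0}$.

The estimate $\hat S$ is independent of $\hat y$, so $\hat S\hat y$ has mean $\dot\mu_{u_0}(t)$ and a bounded second moment. Each walk takes at most $1/(1-\lambda)$ steps in expectation, and each step has a bounded conditional expected cost and number of calls. $\square$

### Step 3: Closing the Recursion

Let $p=1/(2C_1)$. Choose $\Delta$ so that $1/\Delta$ is an integer and $\Delta^2C_2/p\le1/2$. We prove by induction over the intervals $(t_0,t_0+\Delta]$ that Belief is valid and has bounded expected cost. This is clear at time 0. Suppose it holds at $t_0$, with cost bound $C(t_0)$.

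Consider calls with times in $(t_0,t_0+\Delta]$. Give the initial call depth 0, and give depth $j+1$ to the calls made through Slope by a call of depth $j$. For the analysis, let $X^{(j)}$ be the output when all calls of depth $j$ return the exact belief for free.

The procedure $X^{(0)}$ is valid. Suppose $X^{(j)}$ is valid throughout the interval. Lemma 4 gives

$$\mathbb EX^{(j+1)}=\mu_u(t_0)+\int_{t_0}^t\dot\mu_u(t')\,dt'=\mu_u(t).$$

Lines 3 and 4 of Algorithm 2 are independent, so the variance is at most $\frac12+\Delta^2C_2/p\le1$. Hence every $X^{(j)}$ is valid.

In these truncated procedures, each call makes at most $pC_1=1/2$ calls of the next depth in expectation. Whether a call is made is decided before its fresh randomness is drawn. By induction, the expected number of calls of depth $j$ in $X^{(j)}$ is at most $2^{-j}$. For the same reason, the worst expected cost $a_j$ of $X^{(j)}$ satisfies

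$$a_0=0,\qquad a_{j+1}\le2C(t_0)+O(1)+a_j/2 .$$

Thus $a_j\le4C(t_0)+O(1)$.

Run the true procedure and all truncations with the same randomness. With probability at least $1-2^{-j}$, no call of depth $j$ occurs. The true procedure then halts and agrees with $X^{(j')}$ for all $j'\ge j$. So it halts almost surely, and $X^{(j)}$ converges to its output. The $X^{(j)}$ are bounded in $L^2$, so their means converge as well. Fatou's lemma preserves the variance and cost bounds.

This completes the induction, with $C(1)=O(4^{1/\Delta})$. Finally, $\tau^*_u$ is an affine function of $\mu_u(1)$, and $\tau^*_{uv}$ is a smooth function of $(K_{uv},\mu_u(1),\mu_v(1))$. One more use of Lemma 3 proves Theorem 1. $\square$

## B Proof of Theorem 2

Both lower bounds use the following reduction from learning to a sign test.

**Lemma 5.** *Suppose $\mathcal W=[-1,1]$, all features are unary with $\nu_u\le1$, and $\Phi$ is $\frac12$-strongly convex. If $|L'(0)|\ge a>0$, then every $w$ with $L(w)<\min L+a^2/(16q+2)$ has sign opposite to $L'(0)$.*

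*Proof.* Let $\tilde M_u(x)=M_u(x)-M_u(q)$. Up to an affine term, $B(\theta(w))$ is the conjugate of $\Phi$ for $\theta^0$, evaluated at $w\tilde M$. This conjugate is 2-smooth and $|\tilde M|^2\le4qZ$, so $L$ is $(8q+1)$-smooth. Since $|L'(0)|\le2$, a gradient step of size $1/(8q+1)$ from 0 stays in $\mathcal W$. It decreases $L$ by at least $a^2/(16q+2)$. Convexity gives $L(w)\ge L(0)$ whenever $wL'(0)\ge0$. $\square$

### Step 1: Building the Tree

We use two-valued functions $\psi,\varphi_1,\dots,\varphi_k$ of the label. Under the uniform distribution they have a common law, with mean 0 and variance 1, and $\mathbb E\varphi_j\psi=\gamma$ for all $j$. We also use a group $\mathcal G$ of label permutations that permutes the $\varphi_j$ and whose orbits are the two level sets of $\psi$. With $P_0=r^2/(1-r^2)$ and $Q_0=r/(1-r^2)$, we require

$$\omega(|\gamma|Q_0-\gamma^2P_0)>1.\tag{7}$$

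In case (a), take $r=\tanh J$. By (3), some rational $\gamma\in(0,1]$ satisfies (7). Choose $k$ and a function $\chi:\mathbb Z_k\to\{\pm1\}$ with mean $\gamma$. The labels are $(s,i)\in\{\pm1\}\times\mathbb Z_k$, with $\psi=s$ and $\varphi_j=s\chi(i+j)$, and $\mathcal G$ shifts $i$. Case (b) is this construction with $k=\gamma=1$.

In case (c), let $\varphi_1,\varphi_2,\psi$ be the standardized indicators of the three labels, and let $\mathcal G$ swap the first two labels. Then $\gamma=-1/2$, and we choose $r<1$ large enough for (7).

Take a complete tree of even depth $\ell$. Each internal vertex has $d=kD$ children, $D$ of each type $j$, where $D$ is a large constant. The edge from $u$ to a child $v$ of type $j$ has

$$K_{uv}=\log\big(1+r\varphi_j(x_u)\psi(x_v)\big).$$

Its coupling strength is $J$ in cases (a) and (b), and is finite in case (c). Let $b$ be the larger of 2 and the largest absolute entry of these matrices.

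Set $\sigma_u=1$ and $\rho_{uv}=\rho=\omega/(d+1)\le1/2$, so that all loads are at most $\omega$. The entropy in (1) is

$$(1-\rho)\sum_uH(\tau_u)+\rho\Big[H(\tau_{\rm root})+\sum_{u\to v}H(X_v\mid X_u)\Big].$$

Conditional entropy is concave, so $\Phi$ is $\frac12$-strongly convex.

Declare the root *active*. Each active internal vertex chooses one child of each type uniformly at random, and makes its other children active. All remaining vertices are inactive. Set $\theta_u=\psi$ at the active leaves for the positive instance, and $\theta_u=-\psi$ there for the negative instance. All other unary potentials are zero.

### Step 2: Showing That the Signal Reaches the Root

Apply an element of $\mathcal G$ to the label of a vertex $u$, and permute its child subtrees accordingly, preserving activity. This is an automorphism of the model. By uniqueness, $\tau^*_u$ is $\mathcal G$-invariant, so $\tau_u^*=(1+m^*_u\psi)/q$ for a scalar $m^*_u$.

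For a belief $(1+m_u\psi)/q$, the means of $\psi$ and $\varphi_j$ are $m_u$ and $\gamma m_u$. The term $\Psi$ on an edge $u\to v$ equals $\Psi_0(\gamma m_u,m_v)$, where $\Psi_0$ is the corresponding function for the two-valued variables $\varphi_j(X_u)$ and $\psi(X_v)$. Data processing gives one inequality, and drawing the labels independently given those two values gives equality.

Let $F(m)$ be the restriction of $\Phi$ to such beliefs. It is strictly convex on a product of intervals and is minimized at $m^*$. If $\gamma<0$, reverse the sign of $m_u$ at odd depths.

At the origin, the optimal coupling has density $1+r\varphi_j\psi$ with respect to the product of its marginals, and has correlation $r$. By Lemma 1 and its proof, each edge term has zero gradient there and Hessian

$$\rho\begin{pmatrix}\gamma^2P_0&-|\gamma|Q_0\\-|\gamma|Q_0&P_0\end{pmatrix}.$$

Its mixed partial derivative is negative everywhere, because the optimal two-valued coupling always has odds ratio above 1. Each vertex term $-H$ has first derivative 0 and second derivative 1 at the origin.

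Consider the positive instance. Let $\underline m$ equal $m_0>0$ on active vertices and 0 elsewhere. We claim that $\nabla F(\underline m)\le0$ coordinatewise, for suitable $D$ and $m_0$.

- At an inactive vertex, the child edges contribute zero and the parent edge contributes at most zero.
- At an active leaf, $\partial_uF=-1+O(m_0)$.
- At an active internal vertex,
$$\lim_{m_0\to0}\frac{\partial_uF(\underline m)}{m_0}\le1-\rho d\big((1-\tfrac1D)|\gamma|Q_0-\gamma^2P_0\big)+\rho P_0 .$$
By (7), this is negative for large $D$.

Fix such a $D$. There are only finitely many local configurations, so one $m_0$ works for all $\ell$.

Convexity now gives $F(m^*\wedge\underline m)\ge F(\underline m)$. Nonpositive mixed partial derivatives make $F$ submodular, so

$$F(m^*\vee\underline m)\le F(m^*)+F(\underline m)-F(m^*\wedge\underline m)\le F(m^*).$$

By uniqueness, $m^*\ge\underline m$, and hence $m^*_{\rm root}\ge m_0$. For the negative instance, the same argument applied to $F(-m)$ gives $m^*_{\rm root}\le-m_0$.

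### Step 3: Counting Probes

An estimate of $\tau^*_{\rm root}$ with error below $m_0/\sqrt q$ distinguishes the two instances. For learning, use these potentials as $\theta^0$, let $\bar\tau$ be uniform, and set $M_{\rm root}=\psi/2$ and $\nu_{\rm root}=1$, with all other $\nu_\alpha=0$. Then $L'(0)=m^*_{\rm root}/2$. By Lemma 5, learning to a small constant accuracy also distinguishes the instances.

Each leaf is active with probability $(1-1/D)^\ell$. Run an algorithm with budget $T$ on the tree with zero leaf potentials. Except with probability $T(1-1/D)^\ell$, this run reads no active leaf, and it then coincides with the runs on both instances. Success with probability $2/3$ therefore requires $T\ge\frac13(1-1/D)^{-\ell}$. Since $n\le d^{2\ell}$, this is at least $n^c/3$ for some $c>0$. $\square$

## C Proof of Theorem 3

Constants in this section may depend on $J$, and $\ell$ is large.

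### Step 1: Building the Network

The labels are the eight vectors $x\in\{\pm1\}^4$ with $x_1x_2x_3x_4=1$. Their four coordinates are centered and orthonormal under the uniform distribution. The orthogonal matrix $U_0=\frac12\mathbf 1\mathbf 1^\top-I$ permutes the labels, since it fixes $\pm\mathbf 1$ and negates the other six. Call $x$ the *input bits* and $U_0x$ the *output bits* of a vertex.

Take $N=4^\ell$ wires indexed by $\{1,2,3,4\}^\ell$. For $1\le j\le\ell$, layer $j$ has one vertex for each set of four wires that differ only in digit $j$. Thus $n=\ell N/4$. Each wire joins its vertices in consecutive layers by an edge with

$$K=J\cdot(\text{output bit of the earlier vertex})\cdot(\text{input bit of the later vertex}),$$

using the bits on that wire. Set $\rho_{uv}=\rho=1/9$ and $\sigma_u=1$. Degrees are at most 8, so $\rho_u\ge1/9$ and loads are at most $8/9$. By Lemma 2, $\Phi$ is $\frac12$-strongly convex.

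Let $U_j$ apply $U_0$ to digit $j$. Then $U=U_\ell\cdots U_1$ is orthogonal, with entries $\pm N^{-1/2}$. Draw $f\sim\mathcal N(0,I_N)$, and let $f'=Uf$ in the positive instance and $f'=-Uf$ in the negative instance.

For a small $\epsilon_0$ chosen below, the unary potentials in $\theta^0$ give the first-layer input bit on wire $a$ the field $\epsilon_0f_a$. The features give the last-layer output bit on wire $a$ the field $w\epsilon_0f'_a$. There are no other unary terms, and $\bar\tau$ is uniform.

By Gaussian tail bounds and a union bound, with probability $1-o(1)$,

$$N/2\le|f|^2\le2N,\qquad\|U_j\cdots U_1f\|_\infty\le2\sqrt\ell\quad(0\le j\le\ell).\tag{8}$$

### Step 2: Computing the Gradient

With no fields, the uniform beliefs are stationary. Parametrize each belief by the means of seven centered functions that are orthonormal under the uniform distribution, the first four being the input bits. Let $z_j\in\mathbb R^N$ collect the input-bit means in layer $j$, and put $\kappa=\rho r/(1-r^2)$.

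By Lemma 1(3), the Hessian of $\Phi$ at the uniform point decouples the other three coordinates. On the $z_j$, its quadratic form is

$$\sum_j|z_j|^2+\kappa\sum_{j<\ell}\big(r|z_j|^2+r|z_{j+1}|^2-2\langle U_jz_j,z_{j+1}\rangle\big).$$

After substituting $z_j=U_{j-1}\cdots U_1\tilde z_j$, its matrix is $\mathsf T\otimes I_N$. Here $\mathsf T$ is tridiagonal, with off-diagonal entries $-\kappa$ and diagonal entries $1+2\kappa r$, except for $1+\kappa r$ at the two ends. Since $1-2\kappa(1-r)\ge1/2$, we have $\mathsf T\succeq I/2$. The linear response to the first-layer fields is

$$z_j^{\rm lin}=\epsilon_0(\mathsf T^{-1})_{j1}\,U_{j-1}\cdots U_1f .$$

Let $t=(\mathsf T^{-1})_{\ell1}=\kappa^{\ell-1}/\det\mathsf T\le2$, and define $\zeta>0$ by $2\cosh\zeta=2r+1/\kappa$. Raising the two end entries to $1+2\kappa r$ increases the determinant, so

$$\det\mathsf T\le\kappa^\ell\,\frac{\sinh((\ell+1)\zeta)}{\sinh\zeta}\le\kappa^\ell(\ell+1)e^{\zeta\ell}.$$

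Moreover, $\zeta^2\le2\cosh\zeta-2\le1/\kappa\le9/\sinh^2J$. Therefore

$$t\ge\frac{e^{-3\ell/\sinh J}}{\kappa(\ell+1)}.\tag{9}$$

Choose $\epsilon_0=t/\ell^2$ and assume (8). All unary potentials and features have size at most $8\epsilon_0\sqrt\ell\le1$, so the instance belongs to the required class.

Each coordinate of the linear response is $O(\epsilon_0\sqrt\ell)$. Each block of $\nabla\Phi$ is a smooth function of at most nine beliefs, and the fields enter it additively. By Taylor's theorem, at $w=0$ each block is $O(\epsilon_0^2\ell)$ at the linear response. By strong convexity, the true beliefs are within Euclidean distance $O(\epsilon_0^2\ell\sqrt n)$ of the linear response. Hence

$$nL'(0)=\epsilon_0\langle f',U_\ell z^*_\ell\rangle=\pm\epsilon_0^2t|f|^2+O(\epsilon_0^3\ell^{3/2}N).$$

The error is $O(\ell^{-1/2})$ times the main term. Thus $L'(0)$ has the sign of the instance, and $|L'(0)|\ge t^3/\ell^5$. By Lemma 5 and (9), for large $\ell$ the sign is revealed by learning to accuracy

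$$\varepsilon=\ell^{-17}e^{-18\ell/\sinh J}.$$

### Step 3: Counting Probes

A probe reveals at most four coordinates of $(f,f')$. Fix the randomness of the algorithm and its probes, and suppose it reads $m\le N^{1/3}$ distinct coordinates. Let $\mathbb P_\pm$ be the laws of the answers in the two instances. Let $\mathbb P_0$ be their law when $f$ and $f'$ are independent standard Gaussian vectors.

Under $\mathbb P_\pm$, distinct coordinates have covariance at most $N^{-1/2}$ in absolute value. The covariance matrix of any $m$ coordinates is therefore at least $I/2$. Given the vector $\xi$ of earlier answers, the next answer is $\mathcal N(a,1-v)$, where

$$a^2\le\frac{4m|\xi|^2}N,\qquad0\le v\le\frac{2m}N\le\frac12 .$$

We have $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(a,1-v))\le a^2+v$, and $\mathbb E|\xi|^2\le m$ under $\mathbb P_0$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le6m^3/N.$$

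A successful learner identifies the instance with probability at least $2/3-o(1)$. By Pinsker's inequality, it needs $\Omega(N^{1/3})\ge e^{0.46\ell}$ probes for large $\ell$. Since $\varepsilon^{-(\sinh J)/40}=\ell^{O(1)}e^{0.45\ell}$, the theorem follows. $\square$
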